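\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,csquotes,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fr}{\mathrm{Fr}}
\DeclareMathOperator{\sig}{sig}

\title{On learning norm-bounded softmax transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the computational cost of distribution-free learning for softmax transformers of constant depth and constant spectral norms. Let $F$ bound the Frobenius norms of the query--key matrices and the readout, and also of the output projections if normalisation is used. We give an agnostic learner with excess risk $\varepsilon$ that uses $F^{O(\log(1/\varepsilon))}$ examples and kernel evaluations, whatever the context length, the width and the number of heads. For constant $F$ it runs in polynomial time. We also show that the order of the exponent cannot be improved, even for one attention layer on two tokens with noiseless labels. This holds unconditionally for statistical query learners when $\varepsilon\ge 2^{-F}$, and for all efficient learners under an assumption on local pseudorandom generators.
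\end{abstract}

\section{Introduction}
We ask whether a multi-layer softmax transformer with bounded weights can be learned efficiently, with no assumption on the data. Bounded weights are known to make the problem statistically easy. \citet{edelman2022} give norm-based generalisation bounds that are logarithmic in the context length, and \citet{trauger2024} remove this dependence for one layer. These bounds do not provide an algorithm. On the algorithmic side, \citet{chen2025} learn one softmax layer with $H$ heads, on $n$ tokens of dimension $d$, in time $(nd)^{O(H^3)}$. They need uniform Boolean inputs and non-degenerate weights, and they show that exponential dependence on $H$ is unavoidable in the worst case. \citet{yau2024} give a polynomial-time agnostic learner for one layer of linear attention, that is, with the softmax removed. To our knowledge, no polynomial-time distribution-free guarantee was known for multi-layer softmax attention.

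For feed-forward networks, the usual route to such guarantees is to approximate the activation by a polynomial and run a kernel method \citep{shalev2011,zhang2016,goel2017relu,goel2019}. Each sigmoid layer needs degree about $\log(1/\varepsilon)$, and the degrees multiply under composition, so the resulting bounds for deep networks are quasi-polynomial \citep{goel2017eigen}. One cannot instead use the Taylor series of the whole network, because the softmax has complex poles and the series may diverge. Attention adds further difficulties: there may be arbitrarily many tokens and heads, and the logits are bilinear in the hidden states. We show that depth, tokens and heads can all be handled with a single logarithm in the exponent. We then show that the poles and the bilinear logits together make this logarithm necessary.

\paragraph{Our main result.} Fix the depth and a bound on the spectral norms, and let the tokens lie in the unit ball. Let $F$ be the Frobenius bound, defined precisely in Section~\ref{sec:prelim}.
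\begin{displayquote}
Softmax transformers are agnostically learnable to accuracy $\varepsilon$, under every distribution, in time
\[F^{O(\log(1/\varepsilon))}\cdot\mathrm{poly}(\text{size of an example}).\]
In particular,
\begin{enumerate}
\item with constant Frobenius norms the time is polynomial, and the number of examples does not depend on the context length, the width or the number of heads;
\item with spectral constraints alone, the first factor is $d^{O(\log(1/\varepsilon))}$.
\end{enumerate}
Conversely, a cost of $F^{\Omega(\log(1/\varepsilon))}$ is necessary for statistical query learners when $\log(1/\varepsilon)\le F$. For every small constant $\varepsilon$, it is necessary for all polynomial-time learners under the strong form of Assumption~\ref{as:prg}.
\end{displayquote}
The upper bound allows causal or any other masking, residual connections, layer normalisation, and feed-forward blocks with GELU, SiLU, softplus or sigmoid activations. The lower bound holds for one attention layer with noiseless labels, and for a single head in the agnostic setting.

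\paragraph{Organisation of this paper.} Section~\ref{sec:prelim} defines the model. Section~\ref{sec:kernel} recalls the kernel approach and constructs a kernel on sequences. Section~\ref{sec:approx} approximates transformers in its feature space and proves the upper bound. Section~\ref{sec:lower} proves the lower bounds.

\section{Preliminaries}\label{sec:prelim}
We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_\Fr$ for the Frobenius (Hilbert--Schmidt) norm. Logarithms are to base 2. An \emph{input} $X$ consists of tokens $x_1,\dots,x_n\in\R^d$ with $\|x_i\|\le1$, and a row-stochastic $n\times n$ matrix $P$, the \emph{mask}. Full attention has $P_{ij}=1/n$. Causal attention has $P_{ij}=1/i$ for $j\le i$. Positional encodings are part of the tokens, and $n$ may vary between inputs.

\paragraph{Transformers.} The hidden states start at $h_i=x_i$ and pass through $L$ sublayers of the form
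\[z_i=\nu(h_i),\qquad h_i\leftarrow h_i+Og_i+c .\]
Each sublayer has its own parameters. The map $\nu$ is either the identity or a \emph{normalisation}
\[\nu(h)=\frac{\Pi h}{\sqrt{\eta+\|\Pi h\|^2}},\qquad \Pi\in\{I,\ I-\mathbf{1}\mathbf{1}^\top/d\}.\]
In an \emph{attention sublayer}, $g_i$ is the concatenation over the heads $a$ of
\[\frac{\sum_j P_{ij}\exp(z_i^\top A_az_j)\,V_az_j}{\sum_j P_{ij}\exp(z_i^\top A_az_j)} .\]
Here $A_a$ is the query--key matrix of head $a$. We write $V$ for the matrix obtained by stacking the $V_a$. In a \emph{feed-forward sublayer},
\[g_i=\sigma(Wz_i+b)-\sigma(b),\]
with $\sigma$ applied coordinatewise. Subtracting $\sigma(b)$ only reparametrises the bias $c$. The output is $f(X)=Uh_n\in\R^q$, where $h_n$ is the final state of the last token.

The activation $\sigma$ is fixed. We assume that it is real on $\R$ and extends holomorphically, with bounded derivative, to a strip around $\R$. The logistic function, tanh, softplus, SiLU and GELU all satisfy this on $|\mathrm{Im}\,\zeta|<1$.

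\paragraph{Norm constraints.} For $F\ge B\ge2$, the class $\mathcal{T}(L,B,F)$ consists of the transformers in which
\begin{enumerate}[nosep]
\item each of $A_a,V,W,O,U$ has spectral norm at most $B$, $\|c\|\le B$, and $1/B\le\eta\le B$;
\item $U$ and each $A_a$ have Frobenius norm at most $F$;
\item if the network uses any normalisation, each $O$ has Frobenius norm at most $F$.
\end{enumerate}
The number of heads, the number of feed-forward units and the biases $b$ are unrestricted. The matrices in conditions 2 and 3 have rank at most $d$, so for $F=B\sqrt d$ only the spectral constraints remain. For scalar outputs and no normalisation, heads of dimension $r$ allow $F=B\sqrt r$.

\paragraph{Learning.} The loss $\ell(\cdot,y)$ is convex and $1$-Lipschitz on $\R^q$. Up to scaling, this includes the absolute loss and the cross-entropy loss for next-token prediction. An algorithm \emph{learns} a class to accuracy $\varepsilon$ if, from independent examples of any distribution on $(X,y)$, it returns with probability at least $9/10$ a predictor $\hat f$ with
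\[\E\,\ell(\hat f(X),y)\le\inf_f\E\,\ell(f(X),y)+\varepsilon .\]
The infimum is over the class, and $\hat f$ need not belong to it. In the upper bound we count real arithmetic operations and evaluations of a subgradient of $\ell$.

\section{Kernel learning for sequences}\label{sec:kernel}
\citet{shalev2011} learn a sigmoid unit by showing that it is uniformly close to a linear function of bounded norm in a fixed feature space. The cost of learning is polynomial in that norm. \citet{zhang2016} nest the construction to treat several layers. For bounded logits, \citet{alman2023} use polynomial approximation to evaluate a given attention layer quickly.

We need one feature space that is closed under products and under averaging over the mask. As in convolution kernels on trees \citep{haussler1999}, we index features by recursively built objects.

\paragraph{The features.} Let $\psi_i=(1,x_i,\|x_i\|^2)$. An \emph{expression} is one of the $d+2$ coordinates of $\psi$ (a leaf), an ordered pair $(E,E')$ of expressions, or a symbol $\mathsf{P}E$ with $E$ an expression. Leaves have height $1$, and each construction adds $1$ to the largest height of its arguments. For an input $X$ and a position $i$, put
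\[\Phi_i[E]=\tfrac13\psi_i[E]\ \text{ for a leaf},\qquad
\Phi_i[(E,E')]=\tfrac13\Phi_i[E]\,\Phi_i[E'],\qquad
\Phi_i[\mathsf{P}E]=\tfrac13\sum_jP_{ij}\Phi_j[E].\]
Let $\Phi^t_i$ be $\Phi_i$ with all coordinates of height greater than $t$ set to zero.

\begin{lemma}\label{lem:kernel}
We have $\|\Phi_i\|\le1$ and $\|\Phi_i-\Phi_i^t\|^2\le3^{-t}$. For inputs $X,X'$ of length at most $n$, the matrix $K^t$ with entries $\langle\Phi_i^t(X),\Phi_{i'}^t(X')\rangle$ can be computed in $O(n^2d+tn^3)$ operations.
\end{lemma}
\begin{proof}
Let $G_{ii'}=\langle\psi_i(X),\psi_{i'}(X')\rangle$, so that $|G_{ii'}|\le3$. Splitting the expressions by their outermost construction gives $K^0=0$ and
\[K^{t+1}=\tfrac19\left(G+K^t\odot K^t+PK^tP'^\top\right),\]
where $\odot$ is the entrywise product. This gives the running time. The right-hand side preserves the set of matrices with entries in $[-1,1]$, and on this set it is $\frac13$-Lipschitz in the maximum norm. Hence the entries of $K^{t+1}-K^t$ are at most $3^{-t-1}$ in absolute value. Take $X'=X$ and $i'=i$, and sum over $t$.
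\end{proof}

By construction there are operators $S_1,S_2,S_3$, each three times a coordinate projection, such that for all $X$ and $i$,
\begin{equation}\label{eq:self}
\psi_i=S_1\Phi_i,\qquad \Phi_i\otimes\Phi_i=S_2\Phi_i,\qquad\sum_jP_{ij}\Phi_j=S_3\Phi_i .
\end{equation}

\paragraph{Fields.} A \emph{token field} assigns a vector $h_i\in\R^p$ to every input and position. A \emph{pair field} assigns a vector $h_{ij}\in\R^p$ to every input and pair of positions. Let $\|h\|_\infty$ be the supremum of the Euclidean norms of the values. Let $\|h\|_*$ be the least spectral norm of an operator $T$, independent of the input, such that always $h_i=T\Phi_i$, or respectively $h_{ij}=T(\Phi_i\otimes\Phi_j)$. If there is no such $T$, then $\|h\|_*=\infty$.

Part (b) of the next lemma removes the dependence on the number of heads and units. It extends the observation of \citet{vardi2022} that spectral norms control coordinatewise powers. Part (c) is where Frobenius norms enter.

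\begin{lemma}\label{lem:rules}
\leavevmode
\begin{enumerate}[label=(\alph*),nosep]
\item For fields of the same kind, $\|g+h\|_*\le\|g\|_*+\|h\|_*$ and $\|Wh\|_*\le\|W\|\|h\|_*$. Also $\|\psi\|_*\le3$. A token field $h$ gives pair fields $h_i$ and $h_j$ of norm at most $3\|h\|_*$.
\item If $u_1,\dots,u_p$ are scalar fields and $h$ is an $\R^p$-valued field, all of the same kind, then
$\|\mathrm{diag}(u_1,\dots,u_p)\,h\|_*\le9\max_a\|u_a\|_*\,\|h\|_*$.
\item For token fields $g,h$, the pair field $g_i^\top Ah_j$ and the token field $g_i^\top Ah_i$ have norm at most $3\|A\|_\Fr\|g\|_*\|h\|_*$.
\item For a pair field $h$, the token field $\sum_jP_{ij}h_{ij}$ has norm at most $9\|h\|_*$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $T_g,T_h$ for operators attaining the norms of $g,h$, and recall that the spectral norm is multiplicative under tensor products.

(a) Only the last claim needs an argument. By \eqref{eq:self}, $1=T_1\Phi_i$ with $\|T_1\|\le3$. Use $T_h\otimes T_1$ and $T_1\otimes T_h$.

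(b) Let $\Psi$ be $\Phi_i$ or $\Phi_i\otimes\Phi_j$, according to the kind of field. Then $\Psi\otimes\Psi=S\Psi$ with $\|S\|\le9$, where $S$ is $S_2$, or $S_2\otimes S_2$ followed by a permutation of factors. Write $u_a=\langle t_a,\Psi\rangle$ with $\|t_a\|=\|u_a\|_*$, and let $T_a$ be row $a$ of $T_h$. Coordinate $a$ of the product is $\langle t_a\otimes T_a,S\Psi\rangle$. For any $\xi=\sum_\beta e_\beta\otimes\xi_\beta$, with $(e_\beta)$ the coordinate basis, Cauchy--Schwarz gives
\[\sum_a\langle t_a\otimes T_a,\xi\rangle^2\le\sum_a\|t_a\|^2\sum_\beta\langle T_a,\xi_\beta\rangle^2\le\max_a\|t_a\|^2\,\|T_h\|^2\,\|\xi\|^2 .\]

(c) We have $g_i^\top Ah_j=\langle A,(T_g\otimes T_h)(\Phi_i\otimes\Phi_j)\rangle$, and the functional $\langle A,\cdot\rangle$ has norm $\|A\|_\Fr$. For $j=i$, also apply $S_2$.

(d) We have $\sum_jP_{ij}h_{ij}=T_h(\Phi_i\otimes S_3\Phi_i)=T_h(I\otimes S_3)S_2\Phi_i$.
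\end{proof}

\section{Polynomial approximations at every depth}\label{sec:approx}
Fix $F\ge2$. For $C\ge1$, call a field $h$ \emph{$C$-tame} if $\|h\|_\infty\le C$ and, for every integer $s\ge1$, there is a field $h^{(s)}$ with
\[\|h-h^{(s)}\|_\infty\le2^{-s},\qquad\|h^{(s)}\|_*\le F^{Cs}.\]
We will show that every operation in a transformer preserves tameness, with constants that do not depend on $F$ or on any dimension.

\begin{lemma}\label{lem:algebra}
Apply one of the operations in Lemma~\ref{lem:rules} to $C$-tame fields, where $\|W\|\le C$, $\|A\|\le C$ and $\|A\|_\Fr\le F^C$. The result is $C'$-tame, with $C'$ depending only on $C$.
\end{lemma}
\begin{proof}
On fields bounded by $C+1$, each operation is bounded and Lipschitz for $\|\cdot\|_\infty$, with constants depending only on $C$. This is clear for (a) and (d). For (b) and (c) it follows from the pointwise bounds
\[\|\mathrm{diag}(u)h\|\le\max_a|u_a|\,\|h\|,\qquad|g^\top Ah|\le\|A\|\|g\|\|h\|,\]
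which involve only the spectral norm of $A$. So there is an integer $s_0=s_0(C)$ such that applying the operation to the approximants of index $s+s_0$ gives error at most $2^{-s}$. By Lemma~\ref{lem:rules}, the result has norm at most $9CF^{C+2C(s+s_0)}\le F^{C's}$.
\end{proof}

The main step concerns non-linear functions. Substituting $u^{(s)}$ into a polynomial of degree $O(s)$ gives only the bound $F^{O(s^2)}$, and this loss compounds with depth. To avoid it, we expand each power of $u$ in successive corrections and truncate by their total order, as in the sparse grids of \citet{smolyak1963}.

\begin{lemma}\label{lem:analytic}
Let $u$ be a $C$-tame scalar field with values in a compact interval $J$ of positive length. Let $\phi$ be real on $J$, and holomorphic with $|\phi|\le M$ within distance $\theta>0$ of $J$. Then $\phi(u)$ is $C'$-tame, with $C'$ depending only on $C,J,\theta$ and $M$.
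\end{lemma}
\begin{proof}
By Lemma~\ref{lem:algebra} we may make an affine change of variable and assume $J=[-1,1]$. Put $\Delta_1=u^{(1)}$ and $\Delta_k=u^{(k)}-u^{(k-1)}$ for $k\ge2$. Then
\[u=\sum_{k\ge1}\Delta_k,\qquad\|\Delta_k\|_\infty\le3\cdot2^{-k},\qquad\|\Delta_k\|_*\le2F^{Ck}.\]
For integers $r,R\ge1$, define
\[u_{r,R}=\sum_{k_1+\dots+k_r\le R}\Delta_{k_1}\cdots\Delta_{k_r}.\]
The expansion of $u^r$ converges absolutely, so
\begin{equation}\label{eq:err}
\|u^r-u_{r,R}\|_\infty\le3^r\sum_{k_1+\dots+k_r>R}2^{-(k_1+\dots+k_r)}\le3^r\,2^{-R/2}\Big(\sum_{k\ge1}2^{-k/2}\Big)^r\le8^r\,2^{-R/2}.
\end{equation}
The sum defining $u_{r,R}$ has $\binom Rr\le2^R$ terms. By Lemma~\ref{lem:rules}(b), each has norm at most $18^rF^{CR}$. Hence
\begin{equation}\label{eq:norm}
\|u_{r,R}\|_*\le18^r\,2^RF^{CR}.
\end{equation}

The neighbourhood of $J$ contains a Bernstein ellipse of some parameter $\rho>1$. By Bernstein's theorem \citep[Theorem 8.1]{trefethen2013}, the $r$-th Chebyshev coefficient of $\phi$ is at most $2M\rho^{-r}$ in absolute value. Truncating the Chebyshev series at degree $D\ge1$ therefore gives a real polynomial $\sum_{r\le D}p_rt^r$ within $2M\rho^{-D}/(\rho-1)$ of $\phi$ on $J$. By the three-term recurrence, the absolute values of the coefficients of the $r$-th Chebyshev polynomial sum to at most $3^r$. So $\sum_r|p_r|\le M3^{D+1}$.

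Let $v=p_0+\sum_{r=1}^Dp_ru_{r,R}$. The constant field $1$ has norm at most $9$, so \eqref{eq:err} and \eqref{eq:norm} give
\[\|\phi(u)-v\|_\infty\le\frac{2M\rho^{-D}}{\rho-1}+3M\cdot24^D\,2^{-R/2},\qquad\|v\|_*\le3M\cdot54^D\,2^RF^{CR}.\]
Choose $D=O(s)$ to make the first error term at most $2^{-s-1}$, and then $R=O(s)$ to do the same for the second. Since $F\ge2$, we get $\|v\|_*\le F^{O(s)}$. Finally, $\|\phi(u)\|_\infty\le M$.
\end{proof}

\begin{theorem}\label{th:approx}
The hidden states of every transformer in $\mathcal T(L,B,F)$ are $C$-tame token fields, with $C$ depending only on $L$, $B$ and $\sigma$.
\end{theorem}
\begin{proof}
In this proof, ``tame'' means tame with a constant depending only on $L,B,\sigma$. The fields $1$, $x$ and $\|x\|^2$ are tame. We show by induction that the field $g$ of each sublayer is tame. The state $h$ entering a sublayer has the form
\begin{equation}\label{eq:stream}
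h=x+\sum_rO_rg^{r},
\end{equation}
with at most $2L$ terms and tame fields $g^r$. Here a bias $c$ counts as a one-column matrix times the field $1$. So $h$ is tame by Lemma~\ref{lem:algebra}.

\emph{Normalisation.} If $\nu$ is the identity, then $z=h$ is tame. Otherwise expand
\[\|h\|^2=\|x\|^2+2\sum_rx^\top O_rg^r+\sum_{r,r'}(g^r)^\top O_r^\top O_{r'}g^{r'} .\]
By conditions 1 and 3, each matrix in these bilinear forms has spectral norm at most $B^2$ and Frobenius norm at most $F^2$. So $\|h\|^2$ is tame, and so is $\|h\|^2-\langle\mathbf 1/\sqrt d,h\rangle^2$. In either case $\|\Pi h\|^2$ is tame and non-negative. The function $\zeta\mapsto(\eta+\zeta)^{-1/2}$ is holomorphic and bounded by $\sqrt{2B}$ within distance $1/(2B)$ of $[0,\infty)$. Lemmas~\ref{lem:analytic} and~\ref{lem:algebra} show that $z=\nu(h)$ is tame.

\emph{Feed-forward sublayers.} The field $Wz$ is tame, and its coordinates $(Wz)_a$ are tame with the same constant. Put
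\[\phi_a(\zeta)=\int_0^1\sigma'(b_a+t\zeta)\,dt .\]
These functions are holomorphic and bounded on a common strip, uniformly in $b_a$. By Lemma~\ref{lem:analytic}, the fields $u_a=\phi_a((Wz)_a)$ are tame with a common constant. Hence $g=\mathrm{diag}(u)\,Wz$ is tame.

\emph{Attention sublayers.} The pair fields $z_i^\top A_az_j$ are tame with a common constant $C_1$. By Lemma~\ref{lem:analytic}, so are their exponentials, with a larger common constant. Therefore the token fields
\[Z^a_i=\sum_jP_{ij}\exp(z_i^\top A_az_j)\]
are tame. As $P$ is row-stochastic, their values lie in $[e^{-C_1},e^{C_1}]$, for every context length. Lemma~\ref{lem:analytic} with $\phi(\zeta)=1/\zeta$ shows that $1/Z_i^a$ is tame. So the pair fields $\exp(z_i^\top A_az_j)/Z_i^a$ are tame with a common constant. Multiply each coordinate of the pair field $Vz_j$ by the field belonging to its head, and average over $P$. This is one application of operation (b) and one of operation (d), and the result is $g$.

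The final state again has the form \eqref{eq:stream}, which completes the proof.
\end{proof}

\begin{theorem}\label{th:upper}
There is a constant $C=C(L,B,\sigma)$ such that, for every $\varepsilon\in(0,1/2]$, the class $\mathcal T(L,B,F)$ can be learned to accuracy $\varepsilon$ from $F^{C\log(1/\varepsilon)}$ examples. On inputs of length at most $n$, training and prediction take $F^{C\log(1/\varepsilon)}(n^2d+n^3+q)$ operations.
\end{theorem}
\begin{proof}
Let $C_0$ be the constant of Theorem~\ref{th:approx}. Put
\[s=\lceil\log(4B/\varepsilon)\rceil,\qquad M=F^{C_0s+1},\qquad t=\lceil2\log(4M/\varepsilon)\rceil .\]
Take $f=Uh_n$ in the class, and write $h^{(s)}=T\Phi$ with $\|T\|\le F^{C_0s}$. Then $\|UT\|_\Fr\le\|U\|_\Fr\|T\|\le M$. By Lemma~\ref{lem:kernel}, every input satisfies
\[\|f(X)-UT\Phi_n^t(X)\|\le B2^{-s}+M3^{-t/2}\le\varepsilon/2 .\]
It therefore suffices to compete, to within $\varepsilon/2$, with the predictors $X\mapsto\Theta\,\Phi_n^t(X)$ with $\|\Theta\|_\Fr\le M$.

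The loss is convex and $1$-Lipschitz in $\Theta$. Run $N$ steps of projected stochastic subgradient descent on this ball, from $0$, with step size $M/\sqrt N$. The averaged iterate has expected excess risk at most $M/\sqrt N$ over the best point of the ball \citep[Theorem 14.8 and Section 14.4.1]{shalev2014}. This excess is non-negative. For $N=\lceil400M^2/\varepsilon^2\rceil$, Markov's inequality bounds it by $\varepsilon/2$ with probability at least $9/10$. Since $F\ge2$, we have $N=F^{O(\log(1/\varepsilon))}$.

Each iterate is a combination of the feature vectors of earlier examples, with coefficients in $\R^q$, and its norm can be updated along with it. A step or a prediction takes $O(N)$ kernel evaluations and $O(Nq)$ further operations. Lemma~\ref{lem:kernel} gives the running time.
\end{proof}

\section{The optimality of the exponent}\label{sec:lower}
Theorem~\ref{th:upper} is polynomial when either $F$ or $\varepsilon$ is constant, and quasi-polynomial when both vary. We now show that this is inherent. We consider three learning problems for subclasses of $\mathcal T(2,2,F)$. All have the absolute loss, scalar outputs, dimension $d\le F^2+2$, and spectral norms at most $1$.
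\begin{enumerate}[label=(\Roman*),nosep]
\item One attention sublayer on two tokens, with no normalisation. The labels are exactly the outputs of a member of the class.
\item One attention head on two tokens, with no normalisation. The labels are arbitrary.
\item Two sublayers on one token, with all $A_a=0$ and one normalisation. The labels are arbitrary.
\end{enumerate}
The mask can be taken to be full or causal. Problems (I) and (II) concern the Frobenius bound on the query--key matrices. Problem (III) concerns the extra bound that we imposed in the presence of normalisation.

\paragraph{High-order differences.} For $\phi:[-1,1]\to\R$ and $v$ uniform on $\{\pm1\}^k$, let
\[\gamma_k(\phi)=\E\Big[v_1\cdots v_k\;\phi\Big(\frac{v_1+\dots+v_k}{k}\Big)\Big].\]
This vanishes for polynomials of degree less than $k$, and is of order $k^{-k}$ for the exponential function. For the logistic function $\sig(t)=1/(1+e^{-t})$, the poles at $\pm i\pi$ keep it only exponentially small.

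\begin{lemma}\label{lem:pole}
Let $k$ be odd, and let $\phi$ be $\sig$ or $t\mapsto\sqrt{2/(7-t)}$. Then $|\gamma_k(\phi)|\ge40^{-k}$.
\end{lemma}
\begin{proof}
Let $t_j=-1+2j/k$ for $0\le j\le k$. In terms of divided differences,
\[\gamma_k(\phi)=2^{-k}\sum_{j=0}^k(-1)^{k-j}\binom kj\phi(t_j)=\frac{k!}{k^k}\,\phi[t_0,\dots,t_k],\qquad\text{and}\qquad\frac{k!}{k^k}\ge e^{1-k}.\]
The classical partial fraction expansion of the logistic function is
\[\sig(t)=\frac12+\sum_{\omega\in\{\pi,3\pi,5\pi,\dots\}}\Big(\frac1{t-i\omega}+\frac1{t+i\omega}\Big).\]
The divided difference of $1/(t-\zeta)$ is $(-1)^k/\prod_j(t_j-\zeta)$. As $k$ is odd, the nodes form $(k+1)/2$ pairs $\pm t_j$, so
\[\prod_j(t_j\mp i\omega)=(-1)^{(k+1)/2}\prod_{t_j>0}(t_j^2+\omega^2).\]
Thus all poles contribute real terms of the same sign. Keeping only $\pm i\pi$,
\[|\gamma_k(\sig)|\ge2e^{1-k}(1+\pi^2)^{-(k+1)/2}\ge9^{-k}.\]

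The second function equals $\sqrt{2/7}\sum_r\binom{2r}r(t/28)^r$ on $[-1,1]$. Expanding $(v_1+\dots+v_k)^r$ shows that $\gamma_k(t^r)\ge0$ for all $r$, and that $\gamma_k(t^k)=k!/k^k$. Keeping only $r=k$ gives $\gamma_k(\phi)\ge\sqrt{2/7}\,14^{-k}e^{1-k}\ge40^{-k}$.
\end{proof}

\paragraph{Local functions.} Call $y:[m]^k\to\{\pm1\}$ a \emph{local function} if
\[y(\mathbf u)=Q\big(\beta_1(u_1),\dots,\beta_k(u_k)\big)\]
for a predicate $Q:\{\pm1\}^k\to\{\pm1\}$ and tables $\beta_j:[m]\to\{\pm1\}$. The next lemma shows that a learner for transformers predicts local functions. We encode tuples by indicator vectors, following \citet{daniely2021}, and isolate parities by averaging over signs, following \citet{goel2020}. The tables are stored on the diagonal of a matrix, which costs Frobenius norm but keeps the spectral norm at $1$.

\begin{lemma}\label{lem:reduction}
Let $k$ be odd, $km\le F^2$ and $\delta=64^{-k}$. For each of (I)--(III) there are an encoding $\mathbf u\mapsto X(\mathbf u)$ and a scale $\lambda\in\{\delta,1\}$ with the following property. For every local function $y$ and every distribution of $\mathbf u$, the examples $(X(\mathbf u),\lambda y(\mathbf u))$ form an instance of the problem. If $\hat f$ has excess risk at most $\delta/2$, and $p(\mathbf u)$ is $\hat f(X(\mathbf u))/\lambda$ clipped to $[-1,1]$, then $\E[p(\mathbf u)y(\mathbf u)]\ge\delta/2$.
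\end{lemma}
\begin{proof}
For a tuple of tables $w=(w_1,\dots,w_k)$, put $t_w(\mathbf u)=\frac1k\sum_jw_j(u_j)$. Let $\phi$ be either function of Lemma~\ref{lem:pole}. Given $S\subseteq[k]$ and $v\in\{\pm1\}^k$, define $w(S,v)$ by $w_j=v_j\beta_j$ for $j\in S$, and $w_j\equiv v_j$ otherwise. The substitution $v_j\mapsto v_j\beta_j(u_j)$ for $j\in S$ gives
\[\E_v\big[v_1\cdots v_k\;\phi(t_{w(S,v)}(\mathbf u))\big]=\gamma_k(\phi)\prod_{j\in S}\beta_j(u_j).\]
The absolute values of the Fourier coefficients of $Q$ sum to at most $2^{k/2}$. So there is an identity with at most $4^k$ terms,
\begin{equation}\label{eq:rep}
\delta\,y(\mathbf u)=\sum_wc_w\,\phi(t_w(\mathbf u)),\qquad\sum_w|c_w|\le\delta\,2^{k/2}40^k\le1 .
\end{equation}
Multiplying by $y$ and taking expectations, we find a tuple $w$ with
\begin{equation}\label{eq:corr}
\big|\E[y\,\phi(t_w)]\big|\ge\delta .
\end{equation}
Take $d=km+2$, with basis vectors $e_0$, $e_*$ and $e_{j,u}$ for $j\in[k]$, $u\in[m]$. Let $\xi=k^{-1/2}\sum_je_{j,u_j}$, a unit vector. All biases are zero.

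(I) Use $\phi=\sig$, $\lambda=\delta$, and the tokens $x_1=e_0$, $x_2=\xi$. There is one head for each term of \eqref{eq:rep}. Its matrix $A_w$ is diagonal, with entry $-w_j(u)$ at $e_{j,u}$ and zero at $e_0,e_*$. Then $\|A_w\|=1$ and $\|A_w\|_\Fr=\sqrt{km}\le F$. The last token has logits $x_2^\top A_wx_1=0$ and $x_2^\top A_wx_2=-t_w$, so it gives weight $\sig(t_w)$ to the first token. Let $V_w=\sqrt{|c_w|}\,e_0^\top$, let column $w$ of $O$ be $\mathrm{sign}(c_w)\sqrt{|c_w|}\,e_*$, and let $U=e_*^\top$. Then $\|V\|,\|O\|\le1$, and the output is exactly $\delta y$. So the optimal risk is zero and $\E|p-y|\le1/2$. As $|p-y|=1-py$, we get $\E[py]\ge1/2$.

(II) Use the same tokens and $\lambda=1$. A single head computes $\pm\sig(t_w)$, which lies in $[-1,1]$. By \eqref{eq:corr}, the optimal risk is at most $1-\delta$. Hence $1-\E[py]=\E|p-y|\le1-\delta/2$.

(III) Use the second function $\phi$, $\lambda=1$, and the single token $x=(e_0+\xi)/\sqrt2$. On one token, an attention sublayer is the map $h\mapsto h+OV\nu(h)$. In the first sublayer let $\nu$ and $V$ be the identity, and let $-O$ be the projection onto the $e_{j,u}$ with $w_j(u)=1$. Then $\|O\|_\Fr\le F$, and the new state has $\|h\|^2=(3-t_w)/4$. In the second sublayer normalise with $\Pi=I$ and $\eta=1$, and take $V=e_0^\top$ and $O=e_*$. With $U=\pm e_*^\top$, the output is
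\[\pm\frac{1/\sqrt2}{\sqrt{(7-t_w)/4}}=\pm\phi(t_w)\in[-1,1].\]
Conclude as in (II).
\end{proof}

The comparators used in (II) and (III) form a set of at most $2^{km+1}$ functions. Without a limit on computation, $O(F^2/\varepsilon^2)$ examples suffice to compete with them. The barriers below are therefore computational.

\paragraph{Statistical queries.} A statistical query learner with tolerance $\tau$ sees no examples. It submits functions of $(X,y)$ with values in $[-1,1]$, and receives their expectations up to an adversarial error $\tau$ \citep{kearns1998}. We apply the standard argument for parities \citep{blum1994,kearns1998}.

\begin{theorem}\label{th:sq}
Let $F\ge2^{15}$ and $2^{-F}\le\varepsilon\le2^{-7}$. If a learner solves any of (I)--(III) to accuracy $\varepsilon$ with $N$ queries of tolerance $\tau$, then
\[N/\tau^2\ge F^{\log(1/\varepsilon)/19}.\]
\end{theorem}
\begin{proof}
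Let $k$ be the largest odd integer with $6k+1\le\log(1/\varepsilon)$. Then $\varepsilon\le\delta/2$ and $\log(1/\varepsilon)/19\le k\le F/6$. Let $m$ be the largest power of two with $km\le F^2$, so that $m\ge3F\ge2^{16}$. Identify $[m]^k$ with the Boolean cube of dimension $k\log m$, and let $\mathbf u$ be uniform. Each of the $m^k$ parities on this cube is a product of one table for each block, and hence a local function. Encode the examples as in Lemma~\ref{lem:reduction}.

The \emph{null answer} to a query $G$ is its expectation when the label is $\pm\lambda$ with an independent uniform sign. Let the oracle return the null answer whenever this is allowed, and the true expectation otherwise. For a target parity $y$, the two differ by the Fourier coefficient at $y$ of
\[\mathbf u\mapsto\tfrac12\big(G(X(\mathbf u),\lambda)-G(X(\mathbf u),-\lambda)\big).\]
By Parseval's identity, this exceeds $\tau$ in absolute value for at most $1/\tau^2$ parities.

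Fix the learner's random bits, and consider the run in which all answers are null. It is the actual run for all but $N/\tau^2$ targets. Again by Parseval's identity, its clipped output $p$ has correlation at least $\delta/2$ with at most $4/\delta^2$ parities. Averaging over the target and the random bits, Lemma~\ref{lem:reduction} gives
\[\tfrac9{10}m^k\le N/\tau^2+4\cdot2^{12k}\le N/\tau^2+\tfrac14m^k .\]
Hence $N/\tau^2\ge m^k/2\ge F^k$.
\end{proof}

\paragraph{General algorithms.} We use the assumption of \citet{daniely2021} that the local generator of \citet{goldreich2000} achieves every polynomial stretch.

\begin{assumption}\label{as:prg}
For every integer $s\ge2$ there are $k$ and $Q:\{\pm1\}^k\to\{\pm1\}$ with the following property. Draw a uniform table $\beta:[m]\to\{\pm1\}$ and $m^s$ independent uniform $k$-tuples $\mathbf u$ of distinct elements of $[m]$. No probabilistic polynomial-time algorithm, given the tuples, distinguishes the labels $Q(\beta(u_1),\dots,\beta(u_k))$ from independent uniform signs with advantage above $1/3$ for all large $m$. The \emph{strong form} adds that $k=O(s)$.
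\end{assumption}

The XOR-MAJ predicates of \citet{applebaum2016} are the usual candidates for the strong form. Below, a polynomial-time learner must also return a predictor that can be evaluated in polynomial time.

\begin{theorem}\label{th:prg}
Under Assumption~\ref{as:prg}, for every integer $s\ge2$ there is $\varepsilon_s>0$ such that no polynomial-time learner solves any of (I)--(III) to accuracy $\varepsilon_s$ from $F^s$ examples for all large $F$. In particular, none of these problems can be solved in time $\mathrm{poly}(F,1/\varepsilon)$. Under the strong form, $\varepsilon_s\ge2^{-O(s)}$, so each small constant accuracy $\varepsilon$ requires $F^{\Omega(\log(1/\varepsilon))}$ examples.
\end{theorem}
\begin{proof}
Take $k$ and $Q$ from the assumption. Add ignored arguments until $k$ is an odd square. This multiplies $k$ by at most $9$. Put $\varepsilon_s=\delta/2=64^{-k}/2$ and $F=\lceil\sqrt{km}\rceil$. For large $m$ we have $F^s\le m^s/2$.

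Suppose that such a learner exists. Given $m^s$ labelled tuples, encode the first $F^s$ as in Lemma~\ref{lem:reduction}. The token coordinates are rational in (I) and (II), and rational multiples of $\sqrt2$ in (III), so they can be supplied to any polynomial precision. Run the learner, and accept if its clipped predictor $p$ has empirical correlation at least $\delta/4$ with the remaining labels. Reject if any computation exceeds its time bound.

If the labels come from the generator, then conditionally on $\beta$ the examples are independent and labelled by a local function. By Lemma~\ref{lem:reduction} and Hoeffding's inequality, we accept with probability at least $9/10-o(1)$, as $\delta$ is a constant. If the labels are uniform, the remaining ones are independent of $p$ and of the tuples, and we accept with probability $o(1)$. This contradicts the assumption.

A learner with running time $(F/\varepsilon)^{c}$ uses at most $F^s$ examples at accuracy $\varepsilon_s$ once $s>c$ and $F$ is large, which gives the second claim. For the last, $\log(1/\varepsilon_s)=6k+1=O(s)$.
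\end{proof}

The hard instances have $d=\Theta(F^2)$ and spectral norms at most $1$. So under spectral constraints alone, both theorems give the lower bound $d^{\Omega(\log(1/\varepsilon))}$ in their respective settings.

\section{Concluding remarks}
At constant depth and constant spectral norms, softmax transformers can be learned at cost $F^{O(\log(1/\varepsilon))}$, and one attention layer already forces an exponent of this order. Depth, masking, feed-forward blocks and normalisation affect only the constant in the exponent.

The result has clear limits. That constant grows quickly with $L$ and $B$, and we have not determined its true growth. The learner returns a kernel predictor rather than a transformer. The model has bounded logits and analytic activations, so it excludes hard attention and the ReLU. Finally, our statistical query bound does not cover $\varepsilon<2^{-F}$. We leave open whether the factor $\log F$ can be removed from the exponent of $1/\varepsilon$ in that range.

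\end{document}
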